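# Testing for Concise Representations with Modular Gates

Claude

*Autonomous unpublished manuscript*

**Abstract**

We show that poly$(sM/\epsilon)$ non-adaptive queries, independent of the number $n$ of variables, suffice to test whether a Boolean function has a circuit with $s$ unbounded fan-in AND, OR, NOT and $\mathrm{MOD}_M$ gates. The modulus $M$ may be prime or composite, and the depth is unrestricted. Diakonikolas *et al.* [12] tested circuits without modular gates by approximating them with juntas, an approximation that a single modular gate destroys. Our result follows from a general tester for functions of a few unknown literals and a few unknown linear forms.

For circuits with parity gates, and for algebraic circuits of unbounded fan-in over a fixed finite field, we obtain more: the distance to size $s$ can be estimated with poly$(s/\epsilon)$ queries.

We also prove an $\Omega(s^2/\log^2 s)$ lower bound for adaptively testing size-$s$ circuits, with or without modular gates. Without them, this matches the known upper bound up to logarithmic factors.

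## 1. Introduction

Imagine that you are handed a sealed chip with a million input pins and told that it contains only a hundred gates. You want to check the claim on a number of inputs that does not grow with the number of pins. For AND, OR and NOT gates of arbitrary fan-in, Diakonikolas *et al.* [12] showed that you can. A gate of this kind that reads many variables is almost always constant, so the chip essentially depends on few pins.

This reasoning fails as soon as a gate may add. The sum of all the inputs modulo 3 costs one gate, and every input matters. The same obstacle appears in the algebraic setting: the Boolean circuits of [12] have unbounded fan-in, but its algebraic circuits have fan-in two. In this paper we ask whether small circuits remain efficiently testable when they contain sums of unbounded fan-in, and we show that they do.

**Previous work on testing function classes.** The method of [12], *testing by implicit learning*, extends the junta test of Fischer *et al.* [13] to concisely represented classes that are close to juntas. Chakraborty *et al.* [9], Bshouty [7], and Bshouty and Haddad [8] lowered its query complexity for many such classes.

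The closest earlier work is that of Gopalan *et al.* [16], who developed implicit learning for functions of $k$ unknown parities, using poly$(2^k/\epsilon)$ queries. They also proved that testing whether a function depends on only $k$ parities takes $\Omega(2^{k/2})$ queries; Chen [10] recently gave a nearly matching upper bound. Hence a polynomial-query tester cannot begin with an analogue of the junta test. For other moduli even the exponential approach is unavailable, since a $\mathrm{MOD}_3$ gate on many inputs is far from every function of few parities.

Affine functions on the Boolean cube are testable when the value of the sum is visible [3, 2], whereas in a circuit the sums are hidden behind other gates. General results on affine-invariant properties [4] do not apply either, since our circuit classes are not affine-invariant.

**Our Results.** Our main result is a non-adaptive tester for functions of the form
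$$G(k\text{ unknown literals};\ k\text{ unknown affine forms modulo }M),$$
where $G$ comes from an arbitrary known family $\mathcal G$. It makes $\mathrm{poly}(kM/\epsilon)\cdot\log(2|\mathcal G|)$ queries. This gives poly$(sM/\epsilon)$-query testers for size-$s$ circuits with modular gates, for their bounded-depth (ACC) and formula versions, and for decision trees and branching programs that query linear forms.

Our second result concerns linear forms over the field in which the inputs lie. Here we estimate the distance to the class with polynomially many queries. This covers circuits with parity gates and algebraic circuits of unbounded fan-in.

Our third result is an $\tilde\Omega(s^2)$ lower bound for circuits. The earlier bounds that we know of [9, 18] are at most nearly linear in $s$.

| Class of functions | Number of queries | Reference |
|---|---|---|
| size-$s$ AND/OR/NOT circuits | $\tilde O(s^6/\epsilon^2)$, then $\tilde O(s^2/\epsilon)$ | [12], [7] |
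| | $\tilde\Omega(s^2)$ | this paper |
| all functions of $k$ parities | $\tilde O(2^{k/2}/\epsilon)$, $\Omega(2^{k/2})$ | [10], [16] |
| $G\in\mathcal G$ applied to $k$ parities | $\mathrm{poly}(2^k/\epsilon)$ | [16] |
| $G\in\mathcal G$ applied to $k$ affine forms mod $M$ | $\mathrm{poly}(kM/\epsilon)\log(2\lvert\mathcal G\rvert)$ | this paper |
| size-$s$ circuits with $\mathrm{MOD}_M$ gates | $\mathrm{poly}(sM/\epsilon)$, $\tilde\Omega(s^2)$ | this paper |
| size-$s$ algebraic circuits, fan-in two | $\tilde O(s^4\log^3\lvert\mathbb F\rvert/\epsilon^2)$ | [12] |
| size-$s$ algebraic circuits, unbounded fan-in | $\mathrm{poly}(s\lvert\mathbb F\rvert/\epsilon)$ | this paper |

**Table 1.** Earlier and new bounds. The new upper bounds are non-adaptive. The lower bounds hold for adaptive testers, with $\epsilon$ and $M$ constant.

The degrees of our polynomials are large, and we have not optimized them. As in [12], the error is two-sided and the algorithms end with an exhaustive search that takes exponential time.

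**Our techniques.** As in [13, 12], we split the variables into random blocks. We cannot discard any block, since all of them may matter. Instead we give each block to a player, who must report what the block contributes to the literals and the sums. The players receive independent questions, so the value of this game can be estimated from a small sample of questions. This is the subsampling principle of Aaronson *et al.* [1].

The main work is to show that players who nearly always win can be turned into one circuit. The function need not determine their reports, since many changes to the sums are almost invisible in the output. We show that the sum contributed by the other players is nearly uniform on a subgroup. The visibility of a change is then translation invariant, so we can divide out the invisible changes and apply the linearity test of Blum *et al.* [5] in the quotient.

## 2. Preliminaries

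We write $[m]=\{1,\dots,m\}$, take $\log$ to base 2, and assume $0<\epsilon\le1$. Functions take values in a finite set $X$. The distance $\mathrm{dist}(f,g)$ is $\Pr[f(x)\ne g(x)]$ for uniform $x$. A function is *$\epsilon$-close* to a class if it is within distance $\epsilon$ of some member, and *$\epsilon$-far* otherwise. An *$\epsilon$-tester* accepts members of the class and rejects $\epsilon$-far functions, each with probability at least $2/3$. Distributions are compared in statistical distance.

A *literal* is a variable, a negated variable, or one of the constants $0,1$. A function from $\{0,1\}^B$ to an abelian group is *affine* if it has the form $a_0+\sum_{i\in B}a_ix_i$.

**Fact 1.** *Distinct affine functions disagree on at least half of the cube.*

Indeed, their difference is a nonzero constant, or it changes whenever some fixed variable is flipped.

**Fact 2** ([5]; see [15, Chapter 2])**.** *Let $\Phi$ be a map between finite abelian groups with $\Pr_{z,z'}[\Phi(z)+\Phi(z')\ne\Phi(z+z')]\le\sigma<1/6$. Then $\Phi$ is $2\sigma$-close to a homomorphism.*

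The inputs of a *Boolean circuit* are literals, and its *size* is its number of gates. Fan-in is unbounded and parallel wires are allowed. A $\mathrm{MOD}_M$ gate outputs 1 when the number of ones it receives is divisible by $M$. Our results also hold if each such gate has its own set of accepted residues.

The inputs of an *algebraic circuit* over a finite field $\mathbb F$ are *$\mathbb F$-literals* $\alpha x_i+\beta$, with $\alpha,\beta\in\mathbb F$. Each gate computes a linear combination or a product of any number of incoming wires. Size again counts gates.

## 3. The test and an overview of its analysis

This section describes the classes we test and the algorithm, and explains why the algorithm works. The precise guarantee is Theorem 6.

### 3.1. Classes defined by sketches.

Fix $k\ge1$ and $M\ge2$, and put $A=\mathbb Z_M^k$.

**Definition 3.** *A* sketch *is a map $x\mapsto(\ell(x),\Lambda(x))\in\{0,1\}^k\times A$, where $\ell$ is a list of $k$ literals and $\Lambda$ is affine. For a nonempty family $\mathcal G$ of functions $\{0,1\}^k\times A\to X$, the class $\mathcal C(\mathcal G)$ consists of all functions $G(\ell(x),\Lambda(x))$ with $G\in\mathcal G$ and $(\ell,\Lambda)$ a sketch.*

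For circuits, $\ell$ lists the literals read by the AND and OR gates, $\Lambda$ lists what the inputs contribute to the modular gates, and $G$ is the wiring among the gates.

In describing and analyzing the test we assume $M\ge3$. For $M=2$, the same class is obtained by working modulo 4 and letting $G$ reduce its second argument modulo 2.

### 3.2. Probes.

A probe is a short list of points with enough linear relations to detect a function that is not affine.

**Definition 4.** *A random* probe *for a set $B$ of variables is a 0/1 matrix with columns indexed by $B$, generated as follows. Choose $z_1,z_2,z_3\in\mathbb Z_M^B$ and $u,v\in\{0,1\}^B$ uniformly and independently, and set*
$$z_4=z_1+z_2-z_3,\qquad z_5=z_1+u-v.$$
*For each $t\in[5]$ form a group of $M-1$ rows. Its $i$-th column is a uniformly random string with exactly $z_{t,i}\in\{0,\dots,M-1\}$ ones, chosen independently for all $t$ and $i$. These five groups and the rows $u,v$ form the* upper half *of the probe. Their complements form the lower half.*

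A probe has $c=10M-6$ rows. Its columns are independent and identically distributed, and each row is uniform on $\{0,1\}^B$. In each column, the upper half is all zeros with probability $1/(4M^3)$, and all ones with the same probability.

### 3.3. The labeling game.

Let the variables be partitioned into nonempty blocks $B_1,\dots,B_m$. The parameters $m,R,\delta,K,Q$ used below are set in Appendix B.

A *template* consists of a subgroup $H\le A$ and a function $F:\{0,1\}^m\times H\to X$ of the form
$$F(b,h)=G(\ell(b),\Lambda(b)+h),$$
where $G\in\mathcal G$ and $(\ell,\Lambda)$ is a sketch on $m$ variables. A *label* is an element of $\{0,1\}\times H$. For labels $y_j=(b_j,h_j)$ we write
$$F[y_1,\dots,y_m]=F(b_1,\dots,b_m,\ h_1+\dots+h_m).$$

A map $\psi:\{0,1\}^{B_j}\to\{0,1\}\times H$ is *honest* if its first component is a literal and its second is affine. Directly from the definitions,
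$$\psi_1,\dots,\psi_m\text{ honest}\quad\Longrightarrow\quad F[\psi_1(x_{B_1}),\dots,\psi_m(x_{B_m})]\in\mathcal C(\mathcal G).\tag{1}$$

**Definition 5.** *In the* labeling game *for $f$ and a template $(H,F)$, player $j$ receives an independent probe for $B_j$ and answers with a label for each row. A referee then selects one row of each probe, uniformly and independently. Let $x$ be the concatenation of the selected rows, and $y_1,\dots,y_m$ their labels. The players win if three conditions hold.*

- ***Validity.*** *Each answer agrees with some honest map whose literal is nonconstant. This map may depend on the probe.*
- ***Spread.*** *Every nontrivial character $\chi$ of $H$ is separated by at least $R/16$ players. A player* separates *$\chi$ if its rows $u,v$ have labels $(b,h),(b,h')$ with the same bit and $\chi(h)\ne\chi(h')$.*
- ***Agreement.*** *$f(x)=F[y_1,\dots,y_m]$.*

*The* loss *of the game is the least losing probability over strategies in which each player sees only its own probe.*

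### 3.4. Explanation of the testing algorithm.

The algorithm, shown in Figure 1, samples a few probes for each block and searches for answers to these probes only. Each probe is reused in many queries, so there are far more queries than answers to be fitted.

> **Test-Sketch** (input is $\epsilon$ and black-box access to $f:\{0,1\}^n\to X$)
>
> 1. Assign each variable independently to a uniformly random block among $B_1,\dots,B_m$. Add to each block one dummy variable, which $f$ ignores.
> 2. For each block, draw $K$ independent probes.
> 3. Perform $Q$ independent rounds. In each round, select for every block a random one of its $K$ probes and a random row of that probe. Query $f$ on the concatenation of these rows.
> 4. Output "yes" if some template, together with some choice of one answer for each of the $mK$ probes, loses at most $\delta Q$ rounds. Otherwise output "no."

**Figure 1.** The algorithm Test-Sketch.

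### 3.5. Sketch of the analysis.

**Completeness.** Let $f\in\mathcal C(\mathcal G)$. We set aside a few variables so that the coefficients of the others generate a subgroup $H$ with much redundancy. A random partition is likely to put the variables set aside into different blocks. Each player then reports its special variable and the sum over its other variables, and the redundancy gives the spread condition.

**Soundness.** Answers that do well on the sampled probes imply a strategy that does well in the whole game. Such a strategy may still use a different honest map on every probe. By agreement, however, two labels given to the same row almost always lead to the same output. By spread, labels that are interchangeable in this sense can be grouped into cosets. Modulo these cosets, the label is essentially a function of the row alone, and validity forces this function to be close to an honest one. Then (1) supplies a member of $\mathcal C(\mathcal G)$ close to $f$.

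### 3.6. The main theorem.

The following theorem is proved in Appendices A and B.

**Theorem 6.** *There is $\tau=1/\mathrm{poly}(kM/\epsilon)$ such that the following holds for every $n$ and every family $\mathcal G$. Algorithm* **Test-Sketch** *makes*
$$\mathrm{poly}(kM/\epsilon)\cdot\log(2|\mathcal G|)$$
*non-adaptive queries to $f:\{0,1\}^n\to X$, and:*

- *if $f$ is $\tau$-close to $\mathcal C(\mathcal G)$, it outputs "yes" with probability at least $2/3$;*
- *if $f$ is $\epsilon$-far from $\mathcal C(\mathcal G)$, it outputs "no" with probability at least $2/3$.*

Only the number of functions in $\mathcal G$ matters. For instance, the class generated by any single $G$, however complex, is testable with poly$(kM/\epsilon)$ queries. Some dependence on $|\mathcal G|$ is necessary, by the lower bound of [16].

### 3.7. Applications to Boolean and non-Boolean functions.

Let $\mathcal G$ be a family of functions $\mathbb F^k\times\mathbb F^k\to X$. Write $\mathcal C_{\mathbb F}(\mathcal G)$ for the class of functions $G(\ell(x),\Lambda(x))$ on $\mathbb F^n$, where $G\in\mathcal G$, $\ell$ is a list of $k$ $\mathbb F$-literals, and $\Lambda:\mathbb F^n\to\mathbb F^k$ is affine. Since the domain is now a vector space, Fourier analysis gives a stronger conclusion, proved in Appendix C.

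**Theorem 7.** *With probability at least $2/3$, the distance from $f:\mathbb F^n\to X$ to $\mathcal C_{\mathbb F}(\mathcal G)$ can be estimated to within $\pm\epsilon$ from $O(\epsilon^{-2}\log|\mathcal G|)+\mathrm{poly}(k\log|\mathbb F|/\epsilon)$ non-adaptive queries.*

In Appendix D we derive the following consequences.

**Theorem 8.** *The following classes have non-adaptive $\epsilon$-testers making $\mathrm{poly}(sM/\epsilon)$ queries:*

*(i) size-$s$ circuits with AND, OR, NOT and $\mathrm{MOD}_M$ gates;*

*(ii) such circuits with any prescribed bound on the depth, and size-$s$ formulas over these gates;*

*(iii) size-$s$ decision trees, and size-$s$ branching programs, whose nodes branch on the values of affine forms modulo $M$.*

*For $M=2$, the distance to each class can be estimated to within $\pm\epsilon$ with $\mathrm{poly}(s/\epsilon)$ queries. The distance to size-$s$ algebraic circuits of unbounded fan-in over $\mathbb F$ can be estimated with $\mathrm{poly}(s|\mathbb F|/\epsilon)$ queries.*

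## 4. A lower bound for testing circuits

Following Chakraborty *et al.* [9], we exhibit small circuits that look like random functions. We combine hashing into random tables, in the style of Siegel [19], with the classical fact that a table of size $S$ needs only $O(\sqrt S)$ gates of unbounded fan-in (see [11]).

**Theorem 9.** *Fix $M$ and let $n\ge\lceil3\log s\rceil$. Every adaptive $(1/3)$-tester for size-$s$ circuits, with or without $\mathrm{MOD}_M$ gates, makes $\Omega(s^2/\log^2s)$ queries.*

*Proof.* Let $s$ be large, let $r=\lceil3\log s\rceil$, and let $2^a$ be the largest power of two not exceeding $s/(5r)$. We define two distributions on functions of the first $r$ variables.

A draw from $D_{\rm NO}$ is a uniformly random function. Size-$s$ circuits compute $2^{O(s^2)}$ functions of these variables, and each is $(1/3)$-close to the draw with probability at most $e^{-s^3/18}$. Further variables do not help a circuit, since they can be fixed to their best values. So the draw is $(1/3)$-far from the class with probability $1-o(1)$.

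A draw from $D_{\rm YES}$ is $\bigoplus_{t=1}^rT_t(h_t(x))$. Here the linear maps $h_t:\mathbb F_2^r\to\mathbb F_2^{2a}$ and the tables $T_t:\{0,1\}^{2a}\to\{0,1\}$ are uniform and independent. To compute a table, form all minterms of each half of its input, use one OR and one AND for each of its $2^a$ rows, and finish with an OR. In total we use $r(4\cdot2^a+O(ar))\le s$ gates, all of type AND, OR or NOT.

Fix $p=4^a/2$ distinct points of $\{0,1\}^r$. Each collides with another under $h_t$ with probability at most $1/2$. So, except with probability $p2^{-r}\le1/s$, every point reads some table entry that no other point reads. In that case the $p$ values are uniform and independent.

Consequently each leaf of a deterministic algorithm that queries $p$ distinct points has probability at least $(1-1/s)2^{-p}$ under $D_{\rm YES}$, and exactly $2^{-p}$ under $D_{\rm NO}$. Its distinguishing advantage is at most $1/s$. By averaging, the same holds for randomized algorithms. ∎

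## 5. Conclusion

Closeness to a junta is not needed for small circuits to be testable with polynomially many queries. Several questions remain. We do not know whether the distance to circuits with $\mathrm{MOD}_3$ or $\mathrm{MOD}_6$ gates can be estimated with polynomially many queries, or whether the dependence on $M$ can be made polylogarithmic. It would also be interesting to know whether $\tilde O(s^2)$ queries suffice for constant $\epsilon$ when modular gates are present.

## A. Probes and subsampling

### A.1. Probes detect functions that are not affine.

Tests for affine functions on the cube are known [3, 2]. We need one that uses our particular distribution, and it follows quickly from Fact 2.

**Lemma 10.** *Let $\phi$ map $\{0,1\}^B$ to a finite abelian group of exponent dividing $M$. Suppose that, with probability at least $1-\sigma$, $\phi$ agrees with some affine function on the upper half of a random probe. Then $\phi$ is $54\sigma$-close to an affine function.*

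*Proof.* We may assume $\sigma<1/54$. Let $S_t$ be the sum of $\phi$ over the $t$-th group of rows. If $\phi$ agrees with an affine function on the upper half, then
$$S_1+S_2=S_3+S_4,\qquad S_1+\phi(u)=S_5+\phi(v).\tag{2}$$
By the first equation, redrawing the first group given $z_1$ changes $S_1$ with probability at most $2\sigma$. Let $\Phi(z)$ be the most likely value of $S_1$ given $z_1=z$. All the pairs $(z_t,S_t)$ have the same distribution, so $\Pr[S_t\ne\Phi(z_t)]\le2\sigma$ for each $t$.

Hence $\Phi(z_1)+\Phi(z_2)=\Phi(z_3)+\Phi(z_1+z_2-z_3)$ fails with probability at most $9\sigma$. Fix a value $z_3=w$ for which this bound holds, and apply Fact 2 to $z\mapsto\Phi(z+w)-\Phi(w)$. It follows that $\Phi$ is $18\sigma$-close to a homomorphism $\lambda$ plus a constant.

The second equation of (2) now gives $\phi(u)-\phi(v)=\lambda(u)-\lambda(v)$, except with probability $\sigma+2(2\sigma+18\sigma)=41\sigma$. Fixing the best $v$ proves the lemma. ∎

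### A.2. Subsampling a game.

In a *free game*, $m$ players receive independent questions from finite sets and give answers in a finite set $\Sigma$. A function $V$ of all the questions and answers assigns a loss in $[0,1]$. The loss of the game is the least expected value of $V$ over all strategies. Shared randomness cannot lower it.

To form the *$K$-sample* of the game, draw $K$ independent questions for each player. In the sampled game, each player receives a uniform index in $[K]$ and answers the question with that index.

The next lemma is a form of the subsampling theorem of [1]. We include a proof with explicit parameters, using a conditioning argument of the kind in [17, 6].

**Lemma 11.** *Let $|\Sigma|\ge2$, $T=\lceil m\ln|\Sigma|/\delta^2\rceil$ and $K\ge T+T^2$. If a free game has loss $L$, its $K$-sample has loss at least $L-2\delta$, except with probability $e^{-2\delta^2K/m}$.*

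*Proof.* Let $L'$ be the loss of the sample. Changing one of the $mK$ questions changes $L'$ by at most $1/K$. By McDiarmid's inequality, it suffices to prove $\mathbb E[L']\ge L-\delta$.

Let $\xi_{j,r}$ be the $r$-th question of player $j$. Let $\alpha_{j,r}$ be its answer under a uniformly random optimal strategy for the sample. Put $Z_{j,r}=(\xi_{j,r},\alpha_{j,r})$. Write $\xi_r,\alpha_r,Z_r$ for the tuples over all players, and $Z_{-j,r}$ for the tuple omitting player $j$. Put $Y_r=(Z_1,\dots,Z_{r-1})$. The law of the whole array is invariant under permuting the indices of any one player. In particular $\mathbb E[V(Z_r)]=\mathbb E[L']$ for every $r$.

For $r\le T$, consider the following strategy in the original game. The players share a draw of $Y_r$. On a question $\xi$, player $j$ independently draws an answer from the law of $\alpha_{j,r}$ given $Y_r$ and $\xi_{j,r}=\xi$. If this conditional law is undefined, the answer is arbitrary.

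Let $\mathbf H$ and $\mathbf I$ denote entropy and mutual information in nats. The relative entropy of the law of $(Y_r,Z_r)$ with respect to the law produced by this strategy is
$$\begin{aligned}
D_r&=\mathbf I(\xi_r;Y_r)+\sum_j\mathbf H(\alpha_{j,r}\mid\xi_{j,r},Y_r)-\mathbf H(\alpha_r\mid\xi_r,Y_r)\\
&\le\mathbf I(\xi_r;Y_r)+\sum_j\mathbf I(\alpha_{j,r};Z_{-j,r}\mid\xi_{j,r},Y_r).
\end{aligned}$$

The tuples $\xi_r,\dots,\xi_K$ are independent of each other and of the questions in $Y_r$. Their mutual informations with $Y_r$ therefore sum to at most $(r-1)m\ln|\Sigma|$, which bounds the entropy of the answers in $Y_r$. These mutual informations are equal by symmetry, so
$$\mathbf I(\xi_r;Y_r)\le Tm\ln|\Sigma|/T^2\le\delta^2.$$

Exchanging the indices $r$ and $K$ of player $j$ gives
$$\mathbf I(\alpha_{j,r};Z_{-j,r}\mid\xi_{j,r},Y_r)=\mathbf I(\alpha_{j,K};Z_{-j,r}\mid\xi_{j,K},Y_r)\le\mathbf I(\alpha_{j,K};Z_r\mid\xi_{j,K},Y_r).$$
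By the chain rule, the right side sums over $r\le T$ to at most $\ln|\Sigma|$. So some $r\le T$ has $D_r\le\delta^2+m\ln|\Sigma|/T\le2\delta^2$. By Pinsker's inequality, the corresponding strategy has loss at most $\mathbb E[L']+\delta$. ∎

## B. Proof of Theorem 6

Let $N=\lceil CkM/\epsilon\rceil$, where $C$ is a sufficiently large absolute constant. We set
$$R=N^5,\qquad m=N^{13},\qquad\eta=N^{-16},\qquad\delta=N^{-36},\qquad\tau=\delta/20.$$
These choices give
$$|A|\le2^N,\qquad cM^2\le N^3,\qquad k+R\log|A|\le N^6,\qquad3M\log|A|+2\le N^2.$$

Answers lie in $\Sigma=(\{0,1\}\times A)^c$; an answer that uses an element outside $H$ is invalid. The set $\Theta$ of templates satisfies
$$|\Theta|\le|\mathcal G|\,(2m+2)^k\,|A|^{m+1+\log|A|}.$$
With $T$ as in Lemma 11, we set
$$K=T+T^2+\left\lceil\frac{m\ln(10|\Theta|)}{\delta^2}\right\rceil,\qquad Q=\left\lceil\frac{\ln(10|\Theta||\Sigma|^{mK})}{\delta^2}\right\rceil.$$
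Thus $Q=\mathrm{poly}(N)\log(2|\mathcal G|)$, as claimed. The constants in $O(\cdot)$ below are absolute and do not depend on $C$.

### B.1. Functions close to the class give games of small loss.

**Lemma 12.** *If $f$ is $\tau$-close to $\mathcal C(\mathcal G)$, then with probability at least $9/10$ over the partition, some template has loss at most $\delta/10$.*

*Proof.* Let $f$ be $\tau$-close to $g=G(\ell(x),a_0+\sum_ia_ix_i)$. Start with the set $J$ of variables that occur in $\ell$, and let $H$ always denote the subgroup generated by $\{a_i:i\notin J\}$. Call $i\notin J$ a *witness* for a character $\chi$ of $H$ if $\chi(a_i)\ne1$.

While some nontrivial $\chi$ has fewer than $R$ witnesses, move them into $J$. The new $H$ lies in the kernel of $\chi$, so this happens at most $\log|A|$ times. At the end $|J|\le N^6$, and every nontrivial character of $H$ has at least $R$ witnesses.

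Two variables of $J$ share a block with probability at most $|J|^2/m\le1/N$. A fixed set of $R$ witnesses occupies fewer than $R/2$ blocks with probability at most $2^R(R/m)^{R/2}$. Take a union bound over the at most $2^N$ characters. With probability at least $9/10$, none of these events occurs. Fix such a partition.

Let $i(j)$ be the variable of $J$ in $B_j$, or the dummy variable if there is none. Dummy variables have coefficient zero. Player $j$ labels its rows by
$$x\mapsto\Big(x_{i(j)},\ \sum_{i\in B_j\setminus J}a_ix_i\Big).$$
Take the template $F(b,h)=G(\ell(b),a_0+\sum_ja_{i(j)}b_j+h)$, where $\ell$ now reads $b_j$ in place of $x_{i(j)}$. Validity always holds. Also $F[y_1,\dots,y_m]=g(x)$ and $x$ is uniform, so agreement fails with probability at most $\tau$.

A player whose block contains a witness for $\chi$ separates $\chi$ with probability at least $1/4$, independently of the other players. By the Chernoff bound, spread fails with probability at most $2^Ne^{-R/64}\le\delta/20$. ∎

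### B.2. Games of small loss give functions close to the class.

**Lemma 13.** *If some partition and template give a game of loss at most $4\delta$, then $f$ is $\epsilon$-close to $\mathcal C(\mathcal G)$.*

*Proof.* We may treat the dummy variables as variables of $f$, since at the end they can be fixed to their best values.

Fix a deterministic strategy of loss at most $4\delta$. We may assume that all its answers are valid, since an invalid answer always loses. Let $x^j$ be the selected row of player $j$, and $y_j=(b_j,h_j)$ its label. The pairs $(x^j,y_j)$ are independent, and each $x^j$ is uniform. Each bit $b_j$ is also uniform, because the rows come in complementary pairs.

**Step 1: The other players mix.**

**Claim 14.** *For every $j$, the pair $W_j=\big((b_l)_{l\ne j},\ \sum_{l\ne j}h_l\big)$ is within $5\delta$ of uniform on $\{0,1\}^{m-1}\times H$.*

*Proof.* Spread holds except with probability $4\delta$. Fix probes for which it holds; the bits $b_l$ are still uniform and independent. Call a player $l\ne j$ *active* if its selected row is $u$ or $v$ and these two rows have the same bit.

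Condition on the set of active players and on the rows selected for the others. This fixes all the bits. Each active player still has an independent fair choice between two labels.

The average of two distinct $M$-th roots of unity has modulus at most $\cos(\pi/M)\le1-2/M^2$. So for a nontrivial $\chi$, the conditional expectation of $\chi(\sum_{l\ne j}h_l)$ has modulus at most $(1-2/M^2)^{n_\chi}$, where $n_\chi$ counts the active players that separate $\chi$. Each separating player other than $j$ is active independently with probability $2/c$. Therefore
$$\mathbb E\big[(1-2/M^2)^{n_\chi}\big]\le\Big(1-\frac4{cM^2}\Big)^{R/16-1}\le e^{-N^2/5}.$$
The distance from uniform of a random element $h\in H$ is at most $\sum_{\chi\ne1}|\mathbb E\chi(h)|$. So the average conditional distance is at most $2^Ne^{-N^2/5}\le\delta$. ∎

**Step 2: Grouping interchangeable labels.** In Steps 2 and 3 we fix a player $j$. Define a pseudometric on labels by
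$$d\big((b,h),(b',h')\big)=\Pr_{w,g}\big[F(b,w,h+g)\ne F(b',w,h'+g)\big].$$
Here $b$ or $b'$ occupies position $j$, the string $w\in\{0,1\}^{m-1}$ fills the other positions, and $w$ and $g\in H$ are uniform. This pseudometric is invariant under translating both labels by an element of $H$. We partition the labels into *classes*, in one of two ways.

- **Case I: no two labels with different bits are within distance $\eta$.** For $b\in\{0,1\}$, let $H_b$ be generated by all $h$ with $d((b,h),(b,0))\le\eta$. The classes are the sets $\{b\}\times(h+H_b)$.
- **Case II: $d((1,e),(0,0))\le\eta$ for some $e\in H$.** Put $p(b,h)=h-be$, so that every label $y$ is within $\eta$ of $(0,p(y))$. Let $H_*$ be generated by all $h$ with $d((0,h),(0,0))\le3\eta$. The classes are the fibers of $p\bmod H_*$.

By invariance, these cases are exhaustive. Write $y\sim y'$ for labels in the same class. In both cases:

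(a) labels within distance $\eta$ are in the same class;

(b) translation by an element of $H$ permutes the classes;

(c) every class has diameter at most $N^2\eta$.

Properties (a) and (b) follow from invariance and the triangle inequality. For (c), note that any generating set of a subgroup of $A$ contains a generating set of size at most $\log|A|$. Every element of the subgroup is then a sum of at most $M\log|A|$ generators. So the diameter is at most $(3M\log|A|+2)\eta\le N^2\eta$.

**Claim 15.** *There is a map $\psi:\{0,1\}^{B_j}\to\{0,1\}\times H$ with $\Pr[y_j\not\sim\psi(x^j)]\le13\delta/\eta$.*

*Proof.* Draw a second label $y_j'$ from the law of $y_j$ given $x^j$, independently of everything else. With either label, the value of $F$ equals $f(x)$ except with probability $4\delta$. So the two values differ with probability at most $8\delta$. Since $W_j$ is independent of $(y_j,y_j')$, Claim 14 gives $\mathbb E[d(y_j,y_j')]\le13\delta$.

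Let $\psi(x^j)$ be the label minimizing the conditional expected distance to $y_j$. Then $\mathbb E[d(y_j,\psi(x^j))]\le13\delta$. Markov's inequality and (a) finish the proof. ∎

**Step 3: The labels are nearly honest.** Call a probe *faithful* if each of its rows $x$ receives a label in the class of $\psi(x)$. By Claim 15, a probe is faithful except with probability
$$\sigma=13c\delta/\eta=O(MN^{-20}).$$

**Claim 16.** *There is an honest map $\psi_j^*$ with $\Pr[y_j\not\sim\psi_j^*(x^j)]=O(M^4\sigma)$. In Case II its literal is the constant $0$.*

*Proof.* By Claim 15, it suffices to achieve $\Pr_x[\psi(x)\not\sim\psi_j^*(x)]=O(M^4\sigma)$.

*Case II.* The composition of $p$ with an honest map is affine. By validity, $p\circ\psi\bmod H_*$ therefore agrees with an affine function on every faithful probe. By Lemma 10, it is $O(\sigma)$-close to an affine function into $H/H_*$. Lift the coefficients to obtain an affine function $\Lambda$ into $H$, and take $\psi_j^*=(0,\Lambda)$.

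*Case I.* Write $\psi=(\beta,\phi)$. We first show that $\beta$ is close to a literal. On a faithful probe, $\beta$ agrees with a nonconstant literal. Viewing $\beta$ as a map into $\mathbb Z_M$, Lemma 10 shows that it is $O(\sigma)$-close to an affine function $\ell$.

Suppose that $\ell$ had two nonzero coefficients $a,a'$. On each square spanned by their variables, it would take values $w,\ w+a,\ w+a',\ w+a+a'$. If the first three lie in $\{0,1\}$, the fourth is $2$ or $-1$. Neither lies in $\{0,1\}$, as $M\ge3$. So $\ell$ would differ from $\beta$ on a quarter of the cube, a contradiction.

Hence $\ell$ depends on at most one variable, and being close to $\beta$, it is a literal. It is nonconstant, since $\beta(u)\ne\beta(\bar u)$ on faithful probes. Let $x_i$ be its variable.

We next treat $\phi$ on each half-cube. Except with probability $O(c\sigma)$, the probe is faithful and $\beta=\ell$ on all its rows. Fix $b\in\{0,1\}$, and condition on the event that $\ell=b$ throughout the upper half. This event has probability $1/(4M^3)$ and depends only on column $i$. So the other columns form a random probe for $B_j\setminus\{i\}$, and the exceptional probability becomes $O(M^4\sigma)$.

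Outside the exceptional event, $\phi\bmod H_b$ agrees with an affine function on the upper half. By Lemma 10, on the half-cube $\{\ell=b\}$ the map $\phi\bmod H_b$ is $O(M^4\sigma)$-close to an affine function $\Lambda_b$ into $H/H_b$.

It remains to join $\Lambda_0$ and $\Lambda_1$. On every faithful probe, $\phi\bmod(H_0+H_1)$ agrees with an affine function. So it is $O(\sigma)$-close to an affine function $\bar\Lambda$ on the whole cube. By Fact 1, $\Lambda_b\bmod(H_0+H_1)$ equals $\bar\Lambda$ on $\{\ell=b\}$.

For each $l\ne i$, the coefficients of $x_l$ in $\Lambda_0$ and $\Lambda_1$ are thus cosets of $H_0$ and $H_1$ that agree modulo $H_0+H_1$. Such cosets have a common element $a_l\in H$. Let $w_b\in H$ lift the constant term of $\Lambda_b$, and take
$$\psi_j^*(x)=\Big(\ell(x),\ w_{\ell(x)}+\sum_{l\ne i}a_lx_l\Big).$$
Every function of one bit is affine, so this map is honest. It has the required property on both half-cubes. ∎

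**Step 4: Replacing all the players.** We cannot simply substitute the maps $\psi_j^*$ one at a time. Doing so could destroy the mixing that makes $d$ relevant. Instead we move to random members of the classes.

Let $y_j''$ be uniform in the class of $y_j$, independently for each $j$. Replace $y_j$ by $y_j''$ for $j=1,\dots,m$ in turn, and follow the *state* $(b_1,\dots,b_m,h)$, where $h$ is the sum of the current group elements. By (b), step $j$ replaces $(b_j,h)$ by a uniform member of its class for player $j$. The states therefore form a Markov chain, each step of which preserves the uniform distribution on $\{0,1\}^m\times H$.

In step $j$, the new bit $b'$ and the increment $g$ of $h$ have a law that depends only on $b_j$. Suppose the state is uniform, and condition on $(b_j,b',g)$. Then the step changes $F$ with probability exactly $d((b_j,0),(b',g))$, which is at most $N^2\eta$ by (c). The initial state is within $5\delta$ of uniform, by Claim 14 and the uniformity of the bits. Hence
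$$\Pr\big[f(x)\ne F[y_1'',\dots,y_m'']\big]\le4\delta+5\delta+mN^2\eta=9\delta+1/N.\tag{3}$$

Now define independent random honest maps $\tilde\psi_j$, chosen independently of $x$. Write $\psi_j^*=(\ell,\Lambda)$.

- In Case I, put $\tilde\psi_j(x)=(\ell(x),\Lambda(x)+g_{\ell(x)})$, with $g_0\in H_0$ and $g_1\in H_1$ uniform.
- In Case II, put $\tilde\psi_j(x)=(b,\Lambda(x)+be+g)$, with $b\in\{0,1\}$ and $g\in H_*$ uniform.

For each fixed $x$, the label $\tilde\psi_j(x)$ is uniform in the class of $\psi_j^*(x)$. By Claim 16, the laws of $(x^j,y_j'')_{j\le m}$ and $(x^j,\tilde\psi_j(x^j))_{j\le m}$ are within $O(mM^4\sigma)=O(N^{-2})$ of each other.

Together with (3), this shows that the expected distance from $f$ to $F[\tilde\psi_1,\dots,\tilde\psi_m]$ is at most $2/N\le\epsilon$. By (1), every outcome of this random function lies in $\mathcal C(\mathcal G)$. This proves Lemma 13. ∎

### B.3. Completing the proof.

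Suppose that $f$ is $\tau$-close to $\mathcal C(\mathcal G)$, and that the partition is as in Lemma 12. Answer the sampled probes by a strategy of loss at most $\delta/10$. Each round of the test is distributed as one play of the game. By Markov's inequality, more than $\delta Q$ rounds are lost with probability at most $1/10$. So the test outputs "yes" with probability at least $4/5$.

Suppose that $f$ is $\epsilon$-far from $\mathcal C(\mathcal G)$, and fix any partition. By Lemma 13, every template has loss greater than $4\delta$. By Lemma 11 and a union bound over $\Theta$, with probability at least $9/10$ every sampled game has loss greater than $2\delta$.

Given this, Hoeffding's inequality shows that a fixed template with fixed answers loses at most $\delta Q$ rounds with probability at most $e^{-2\delta^2Q}$. There are at most $|\Theta||\Sigma|^{mK}$ such choices. So the test outputs "no" with probability at least $4/5$. ∎

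## C. Estimating distance over finite fields

We prove Theorem 7 by composing $f$ with a random affine map from a space of polynomial dimension. Hashing the Fourier spectrum in this way is used in [16]. Chen [10] shows that such a compression approximately preserves the largest weight of a low-dimensional subspace. We combine hashing with an energy increment argument in the style of [14], and use blocks to keep track of the literals.

Let $q=|\mathbb F|$ and $\mathcal C=\mathcal C_{\mathbb F}(\mathcal G)$. With $C$ a large absolute constant, in this appendix we set
$$\gamma=\epsilon/4,\qquad d=\lceil2k/\gamma^2\rceil,\qquad D=\lceil d\log q\rceil+2k+10,$$
$$m=100(dD)^2,\qquad\kappa=\big(\gamma/(4q^k)\big)^2,\qquad t=\lceil Ck^2/\epsilon^2\rceil.$$

### C.1. The algorithm.

For each variable $i$, choose a block $j(i)\in[m]$, a vector $v_i\in\mathbb F^t$ and a constant $z_i\in\mathbb F$, uniformly and independently. Define $\pi:(\mathbb F^t)^m\to\mathbb F^n$ by
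$$\pi(y)_i=z_i+\langle v_i,y_{j(i)}\rangle.$$
Let $\mathcal C'$ consist of the functions $G(\ell'(y),\Lambda'(y))$, where $G\in\mathcal G$, the map $\Lambda'$ is affine, and each of the $k$ entries of $\ell'$ is an affine form in a single $y_j$.

The algorithm queries $f\circ\pi$ at $O(\gamma^{-2}\log(2|\mathcal C'|))$ random points and outputs the least empirical error of a member of $\mathcal C'$. With probability at least $0.95$, this is within $\gamma$ of $\mathrm{dist}(f\circ\pi,\mathcal C')$. The query bound follows from $\log|\mathcal C'|\le\log|\mathcal G|+2k(tm+1)\log q$. It remains to prove the following lemma.

**Lemma 17.** *With probability at least $0.9$, we have $|\mathrm{dist}(f\circ\pi,\mathcal C')-\mathrm{dist}(f,\mathcal C)|\le2\gamma$.*

### C.2. Proof of Lemma 17.

Let $g\in\mathcal C$ be closest to $f$. Then $g\circ\pi\in\mathcal C'$. The points $\pi(y),\pi(y')$ are independent and uniform whenever $y_j\ne y_j'$ for all $j$. By Chebyshev's inequality, $\mathrm{dist}(f\circ\pi,g\circ\pi)\le\mathrm{dist}(f,\mathcal C)+\gamma$, except with probability $mq^{-t}/\gamma^2$. We turn to the other direction.

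**Decomposing $f$.** Identify $X$ with the standard basis of $\mathbb C^X$, so that $\langle f,g\rangle=1-\mathrm{dist}(f,g)$. Fix a nontrivial additive character of $\mathbb F$, and index the vector-valued Fourier coefficients by linear forms. The total weight $\sum_\alpha\|\hat f(\alpha)\|^2$ is 1.

Start with $W_0=\{0\}$. While some subspace $V$ of dimension at most $2k$ has weight more than $\gamma^2$ outside $W_0$, replace $W_0$ by $W_0+V$. At the end $\dim W_0\le d$.

Next start with $J=\emptyset$. While some form in $W_0$ involves between $1$ and $D-1$ variables outside $J$, add these variables to $J$. Each step enlarges the subspace of $W_0$ supported on $J$, so $|J|\le dD$. Let $W$ be spanned by $W_0$ and the variables in $J$.

Write $f=f_W+f_1+f_2$. Here $f_W$ has the frequencies in $W$, and $f_1$ has the remaining frequencies with $\|\hat f(\alpha)\|\ge\kappa$, which we call *heavy*. There are at most $\kappa^{-2}$ heavy frequencies. Moreover $\|f_W\|_\infty\le1$ and $\|f_1\|_\infty\le1/\kappa$, so $\|f_2\|_\infty\le3/\kappa$.

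**Four likely events.** For a linear form $w$, let $\pi^*w$ be the linear part of $w\circ\pi$. Given the blocks, its component on any block that meets the support of $w$ is uniform in $\mathbb F^t$. We use the following events.

1. *The variables of $J$ lie in distinct blocks and have $v_i\ne0$.* This fails with probability at most $1/200+|J|q^{-t}$.

2. *For every $w\in W$ not supported on $J$, the form $\pi^*w$ is nonzero on more than $k$ blocks that avoid $J$.* It suffices to consider $w\in W_0$. Such a form has at least $D$ variables outside $J$. Place $J$ first, and then $D$ of these variables in turn. Each lands in an occupied block with probability at most $1/16$, so at least $D/2$ do so with probability at most $2^{-D}$. Since $D/2>k$, the event fails with probability at most $q^d(2^{-D}+mq^{-t})$.

3. *No nonzero linear combination of at most $2k+1$ heavy frequencies is annihilated by $\pi^*$.* This fails with probability at most $(q/\kappa^2)^{2k+1}q^{-t}$.

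4. *Every Fourier coefficient of $f_2\circ\pi$ has norm at most $4\sqrt\kappa$.* Here we use the identity
$$\sum_\alpha\|\hat h(\alpha)\|^4=\mathbb E_{y,y',e}\Big[\langle h(y+e),h(y)\rangle\,\overline{\langle h(y'+e),h(y')\rangle}\Big].$$
For $h=f_2$, the left side is at most $\kappa^2$. If $y_j-y_j'$ and $e_j$ are linearly independent for every $j$, then $\pi(y)$, $\pi(y')$ and $\pi(e)-\pi(0)$ are independent and uniform. So for $h=f_2\circ\pi$, the left side has expectation at most $\kappa^2+2mq^{1-t}(3/\kappa)^4\le2\kappa^2$. By Markov's inequality, the event fails with probability at most $0.01$.

By the choice of $t$, all the failure probabilities, including the one from Chebyshev's inequality, sum to less than $0.1$. Assume that the four events hold, and fix any $g'=G(\ell',\Lambda')\in\mathcal C'$.

**The parts $f_1$ and $f_2$.** The function $g'$ has norm 1, and its spectrum lies in a subspace $V'$ of dimension at most $2k$. By event 3, $\pi^*$ is injective on the heavy frequencies, and those that it sends into $V'$ span a space of dimension at most $2k$. By the construction of $W_0$, their weight is at most $\gamma^2$. Cauchy–Schwarz gives $|\langle f_1\circ\pi,g'\rangle|\le\gamma$. By event 4, also $|\langle f_2\circ\pi,g'\rangle|\le4\sqrt\kappa\,q^k=\gamma$.

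**The part $f_W$.** Let $S$ be the set of at most $k$ blocks read by $\ell'$, and let $U_j$ be the space of linear forms in $y_j$. By events 1 and 2, $\pi^*$ is injective on $W$. We define a linear map $\rho$ from the linear forms in $y$ to $W$.

- On $\pi^*W$, let $\rho$ be the inverse of $\pi^*$.
- If $j\in S$ contains a variable $i\in J$, let $\rho$ map $U_j$ to the multiples of $x_i$, with $\rho(\pi^*x_i)=x_i$.
- For the other $j\in S$, let $\rho$ vanish on $U_j$.

By events 1 and 2, the space $\pi^*W\cap\bigoplus_{j\in S}U_j$ is spanned by the forms $\pi^*x_i$ with $i\in J$ and $j(i)\in S$. The prescriptions agree there, so $\rho$ exists.

Let $P:\mathbb F^n\to(\mathbb F^t)^m$ be the dual map, so that $u(Px)=(\rho u)(x)$ for every linear form $u$. Let $Z$ be the common kernel of the forms in $\pi^*W$. For $\zeta\in Z$ put
$$g_\zeta(x)=g'\big(P(x-z)+\zeta\big).$$
Each entry of $\ell'$ becomes an $\mathbb F$-literal, so $g_\zeta\in\mathcal C$. The spectrum of $g_\zeta$ lies in $W$.

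Take $x$ and $\zeta$ uniform, and put $y=P(x-z)+\zeta$. For every $w\in W$ we have $(\pi^*w)(y)=w(x-z)$. So the coset $y+Z$ is uniform, and hence so is $y$. The same identity gives $w(\pi(y))=w(x)$, and therefore $f_W(\pi(y))=f_W(x)$. It follows that
$$\langle f_W\circ\pi,g'\rangle=\mathbb E_\zeta\langle f_W,g_\zeta\rangle=\mathbb E_\zeta\langle f,g_\zeta\rangle\le1-\mathrm{dist}(f,\mathcal C).$$
Adding the three parts gives $\mathrm{dist}(f\circ\pi,g')\ge\mathrm{dist}(f,\mathcal C)-2\gamma$. ∎

## D. Applications to testing classes of functions

We prove Theorem 8 by choosing a family $\mathcal G$ for each class.

### D.1. Boolean functions.

**Circuits and formulas.** We use the observation from [12] that wide AND and OR gates are nearly constant. The conjunction of the literals entering an AND gate can be replaced by a conjunction of at most $w$ literals, with error at most $2^{-w}$. The same holds for OR gates. So every size-$s$ circuit is $s2^{-w}$-close to one with the same wiring among gates, in which each non-modular gate reads at most $w$ literals.

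Let $k=sw$. A member of $\mathcal G$ is specified by the gate types, the wires between gates, and the number of literals read by each non-modular gate. Each such gate takes its literals from its own $w$ coordinates of $\{0,1\}^k$. Each modular gate adds its own coordinate of $A$ to its count. Wire multiplicities can be assumed to be at most $M$, so $\log|\mathcal G|=\mathrm{poly}(s,w,M)$.

The class $\mathcal C(\mathcal G)$ consists of functions with size-$s$ circuits, and every size-$s$ circuit is $s2^{-w}$-close to it. The tolerance in Theorem 6 is $\tau=1/\mathrm{poly}(swM/\epsilon)$, so some $w=O(\log(sM/\epsilon))$ gives $s2^{-w}\le\tau$. This proves (i). For (ii), restrict the wiring among gates accordingly.

**Decision trees and branching programs.** Take $k=s$, and let the $t$-th node branch on the $t$-th coordinate of $A$. Then $\mathcal C(\mathcal G)$ is exactly the class, and $\log|\mathcal G|=O(sM\log(2s))$. This proves (iii).

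**Parity gates.** For $M=2$ we have $\mathcal C(\mathcal G)=\mathcal C_{\mathbb F_2}(\mathcal G)$. With $w=\lceil\log(2s/\epsilon)\rceil$, the distances from $f$ to $\mathcal C(\mathcal G)$ and to the full class differ by at most $\epsilon/2$. Apply Theorem 7 with accuracy $\epsilon/2$.

### D.2. Non-Boolean functions.

**Algebraic circuits.** Let $q=|\mathbb F|$ and $w=\lceil q\ln(2s/\epsilon)\rceil$. A product gate that reads nonconstant $\mathbb F$-literals of more than $w$ distinct variables is nonzero with probability at most $(1-1/q)^w\le\epsilon/(2s)$. Replace the literal inputs of every such gate by the constant 0. This changes the circuit on at most an $\epsilon/2$ fraction of inputs.

In each product gate, the literals now multiply to a constant times at most $qw$ distinct factors $x_i+\beta$. All exponents, including those on wires between gates, can be reduced below $q$.

Let $k=s(qw+1)$. Give each product gate $qw+1$ literal arguments and each sum gate one affine argument. The resulting family has $\log|\mathcal G|=O((s^2+k)\log q)$. The class $\mathcal C_{\mathbb F}(\mathcal G)$ consists of functions with size-$s$ algebraic circuits, and every such circuit is $(\epsilon/2)$-close to it. Theorem 7 with accuracy $\epsilon/2$ completes the proof of Theorem 8. ∎
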